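# The Price of Aggregating Conformity Scores: Sharp Length Bounds under Gaussian Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

When several regression models predict the same response, their absolute residuals can be merged into a single conformal prediction set. Symmetric Aggregated Conformal Prediction (SACP) allows any symmetric merging function, which raises the question of how much a better function could gain. We answer it for $K$ predictors with centered, jointly Gaussian residuals. Compared with the interval around the best weighted average of the predictions, the best aggregator of absolute residuals loses a factor $\Theta(2^K K^{1/4})$ in expected length, in the worst case over covariance matrices and at any fixed coverage level. The lower bound holds even if the aggregator knows the distribution. For exchangeable residuals we find the optimal length up to constants at every correlation. The loss is of order $K^{1/4}$ under independence, and it reaches the worst case when the errors almost cancel. In the same model, as the calibration size and then $K$ grow, SACP with the sum of squares is optimal among monotone aggregators, uniformly in the correlation. The default sum is within the sharp factor $(\pi-2)^{1/4}\approx1.034$ of this optimum.

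## 1 Introduction

Predictive models are rarely used alone. Averaging several of them reduces error whenever their mistakes partly cancel, and some ensembles are trained to encourage this cancellation (Liu and Yao 1999). When predictions guide decisions, the gain in accuracy should also appear in the reported uncertainty.

Conformal prediction (CP) turns a nonconformity score (NCS) into a prediction set with finite-sample coverage (Vovk, Gammerman, and Shafer 2005). With $K$ models, each candidate label has $K$ scores. Existing methods vote among the individual sets (Gasparin and Ramdas 2024), weight the scores (Luo and Zhou 2025), or fit a convex envelope to them (Ochoa Rivera, Patel, and Tewari 2025). The SACP method of Alami, Zakharia, and Ben Taieb (2025) normalizes the scores and merges them with an arbitrary symmetric function.

Alami et al. bound the length of their sets from above. They propose two directions for further work: learning the best aggregation function, and understanding how dependence between the predictors affects efficiency. Both call for lower bounds. *How short can a set built from aggregated scores be? And how far is SACP from that limit?*

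We answer these questions for regression with centered Gaussian residuals. The obstacle is that an absolute residual does not record on which side of a prediction the candidate lies. An aggregator must therefore allow for all $2^K$ sign patterns, and this can hide even an extremely accurate cancellation between the models. Our contributions are the following.

- We prove that the **worst-case price of aggregating absolute residuals**, relative to averaging the predictions, is $\Theta(2^KK^{1/4})$ over all nonsingular Gaussian covariances.

- We determine the **optimal length for every exchangeable Gaussian covariance** up to constants, for both arbitrary and monotone aggregators. The lower bound for arbitrary aggregators extends, up to constants, to any method that thresholds a sum of functions of the signed residuals.

- We show that **SACP has almost no room for improvement** among monotone aggregators in large exchangeable Gaussian ensembles with ample calibration data. The exponent $p=2$ is asymptotically optimal, and the default $p=1$ is asymptotically at most $3.4\%$ longer.

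## 2 Background

Let $\hat\mu^{(1)},\dots,\hat\mu^{(K)}$, with $K\ge2$, be fixed predictors of a real response. The $n$ calibration pairs and the test pair $(X,Y)$ are i.i.d., and $\alpha\in(0,1)$ is fixed. The length of a set is its Lebesgue measure. We write $z_\beta$ for the standard normal $\beta$-quantile and $\mathbf 1$ for the all-ones vector. The symbols $\asymp$ and $\Theta$ hide positive constants that depend only on $\alpha$.

**SACP.** The NCS of model $k$ is $s^{(k)}(x,y)=|y-\hat\mu^{(k)}(x)|$. Given a candidate $y$, SACP divides each score of model $k$ by the mean of that model's $n$ calibration scores and its candidate score. It then applies a symmetric function to each of the $n+1$ normalized vectors. For an increasing function, the candidate is accepted when its value is at most the $\lceil(1-\alpha)(n+1)\rceil$-th smallest calibration value. Alami et al. study the class $\mathcal F_{\rm agg}$ of functions $\sum_k\phi(x_k)$ with $\phi$ continuous and monotone, and in particular
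$$\Phi_p(\mathbf x)=\sum_{k=1}^K x_k^p .$$
The default is $p=1$, and their variant SACP++ tunes $p$.

**Residual model.** We assume that
$$R:=\big(Y-\hat\mu^{(k)}(X)\big)_{k\le K}\sim\mathcal N(0,\Sigma),\qquad \Sigma\succ0 .$$
Every such law occurs: take $X=Y\mathbf 1-R$ and let model $k$ output $X_k$.

**Setup justification.** Our lower bounds require coverage only under the one distribution being considered, and the method may know that distribution. They therefore apply to distribution-free methods at every calibration size. Some distributional assumption is needed for a matching upper bound, as Section 5 shows.

## 3 Our Length Bounds

The candidate $y=Y+t$ has signed residual vector $R+t\mathbf 1$. Consider a measurable procedure that decides whether to accept a candidate from this vector and from data independent of the test pair. Let $a(r)$ be its probability of accepting the vector $r$. By Tonelli's theorem, as in Pratt (1961), its coverage and expected length are
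$$\operatorname{cov}(a)=\mathbb E\,a(R),\qquad \operatorname{len}(a)=\int_{\mathbb R}\mathbb E\,a(R+t\mathbf 1)\,dt. \tag{1}$$

**Definition 3.1.** A *rule* is a measurable map $a:\mathbb R^K\to[0,1]$. It is a *score rule* if $a(r)$ depends only on $(|r_1|,\dots,|r_K|)$. A score rule is *monotone* if it is non-increasing in each $|r_k|$. We write $L_\alpha(\Sigma)$ for the infimum of $\operatorname{len}(a)$ over score rules with $\operatorname{cov}(a)\ge1-\alpha$, and $L^{\rm mon}_\alpha(\Sigma)$ for the infimum over monotone ones.

SACP is a score rule for every aggregation function, since its threshold depends on the candidate only through the candidate's scores. It is monotone on $\mathcal F_{\rm agg}$, because raising a candidate score raises its normalized value and lowers those of the calibration points. The voting, weighting and envelope methods above are also monotone score rules when they use absolute residuals.

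Tuning on data independent of the test pair is allowed. This includes SACP++ provided the test input is left out of the batch used to choose $p$.

Our benchmark is the best rule that may use signs. Put
$$\eta=\eta(\Sigma)=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1/2},\qquad w=\eta^2\,\Sigma^{-1}\mathbf 1 .$$
The weights $w_k$ sum to one, and the error of $\sum_kw_k\hat\mu^{(k)}(X)$ has standard deviation $\eta$. The following fact is classical.

**Proposition 3.2.** *The smallest expected length of a rule with coverage at least $1-\alpha$ is $2z_{1-\alpha/2}\,\eta$. It is attained by the interval $\sum_kw_k\hat\mu^{(k)}(X)\pm z_{1-\alpha/2}\,\eta$.*

Split CP applied to this weighted average approaches the same length as $n\to\infty$. Our main result measures the cost of aggregating the scores instead.

**Theorem 3.3 (Worst-case price).** *For centered Gaussian residuals and all $K\ge2$,*
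$$\sup_{\Sigma\succ0}\ \frac{L_\alpha(\Sigma)}{2z_{1-\alpha/2}\,\eta(\Sigma)}\ \asymp\ 2^KK^{1/4}.$$
*The lower bound is attained by an exchangeable covariance, for which the benchmark is the plain average of the predictions.*

**Remark 1.** The lower bound assumes no symmetry, continuity or monotonicity of the aggregator. In particular, it covers every neural network applied to a candidate's score vector.

**Remark 2.** The upper bound accepts a candidate if some assignment of signs to its scores lies in a suitable ellipsoid. This rule uses $\Sigma$, and we do not claim that it can be evaluated efficiently.

### 3.1 Theoretical analysis

We now show how the price depends on the correlation between the models, and whether another NCS can remove it. Proofs are collected in Appendix A.

**The role of dependence.** Up to scale, every nonsingular exchangeable covariance has the form
$$\Sigma_{K,\eta}=I-\tfrac1K\mathbf 1\mathbf 1^\top+\eta^2\,\mathbf 1\mathbf 1^\top,\qquad\eta>0. \tag{2}$$
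Here $w=\mathbf 1/K$ and $\eta(\Sigma_{K,\eta})=\eta$. Independence corresponds to $\eta=K^{-1/2}$. Larger values give positive correlation and smaller values give negative correlation.

**Theorem 3.4 (Exchangeable residuals).** *Uniformly over $K\ge2$ and $\eta>0$,*
$$L_\alpha(\Sigma_{K,\eta})\asymp\eta+\min\big\{K^{-1/4},\ 2^KK^{1/4}\eta\big\},\qquad L^{\rm mon}_\alpha(\Sigma_{K,\eta})\asymp\eta+K^{-1/4}.$$

| Error of the average | Averaged prediction | Best score rule | Best monotone rule |
|---|---|---|---|
| $\eta\ge K^{-1/4}$ | $\eta$ | $\eta$ | $\eta$ |
| $2^{-K}K^{-1/2}\le\eta\le K^{-1/4}$ | $\eta$ | $K^{-1/4}$ | $K^{-1/4}$ |
| $\eta\le2^{-K}K^{-1/2}$ | $\eta$ | $2^KK^{1/4}\eta$ | $K^{-1/4}$ |

*Table 1: Order of the expected length in model (2).*

Across the middle regime of Table 1, the average becomes exponentially more accurate while the best score rule stays at the same order of length. The reason comes from number partitioning. At the true label, the scores admit a signed sum of size about $K\eta$. But $K$ independent Gaussian magnitudes already admit a signed sum of size about $\sqrt K\,2^{-K}$. The cancellation becomes visible only below that scale. A monotone rule cannot exploit it even then, so the price of monotone aggregation is unbounded for every $K\ge2$.

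**The choice of score.** One might keep the additive form of $\mathcal F_{\rm agg}$ and use asymmetric or signed scores. Call a method *additive* if it accepts $y$ exactly when
$$\sum_{k=1}^K\psi_k\big(y-\hat\mu^{(k)}(X)\big)\le q. \tag{3}$$
The measurable functions $\psi_k:\mathbb R\to\mathbb R$ and the threshold $q$ are arbitrary, and may be learned from data independent of the test pair.

**Theorem 3.5 (Arbitrary residual scores).** *If $R\sim\mathcal N(0,\Sigma)$, every additive method with coverage at least $1-\alpha$ has expected length at least $L_{2\alpha-\alpha^2}(\Sigma)/(2\sqrt2)$.*

The benchmark interval is the intersection of two conditions of the form (3). Thus two signed sums attain the optimum, while one can lose a factor of order $2^KK^{1/4}$.

### 3.2 The efficiency of SACP

For $p\in\{1,2\}$, let $\ell_p(K,\eta)$ be the expected length in model (2) of the rule that accepts $r$ when $\sum_k|r_k|^p$ is at most the $(1-\alpha)$-quantile of $\sum_k|R_k|^p$.

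**Proposition 3.6.** *Fix $K$, $\eta$ and $p\in\{1,2\}$. In model (2), the expected length of SACP with aggregator $\Phi_p$ tends to $\ell_p(K,\eta)$ as $n\to\infty$.*

**Theorem 3.7 (Room for improvement).** *As $K\to\infty$,*
$$\sup_{\eta>0}\frac{\ell_2(K,\eta)}{L^{\rm mon}_\alpha(\Sigma_{K,\eta})}\to1,\qquad \sup_{\eta>0}\frac{\ell_1(K,\eta)}{L^{\rm mon}_\alpha(\Sigma_{K,\eta})}\to(\pi-2)^{1/4}.$$
*Both limits also hold with $L_\alpha$ in the denominator if the suprema are restricted to $\eta\ge2^{-K}$. Moreover:*

- *If $\eta K^{1/4}\to0$, then $\ell_2\sim2^{5/4}\,\mathbb E\big[(z_{1-\alpha}-Z)_+^{1/2}\big]K^{-1/4}$ with $Z\sim\mathcal N(0,1)$, and $\ell_1\sim(\pi-2)^{1/4}\ell_2$.*
- *If $\eta K^{1/4}\to\infty$, then $\ell_1\sim\ell_2\sim2z_{1-\alpha/2}\,\eta$.*

## 4 Related Work

The closest work is Alami et al. (2025). They bound the SACP length by the range of the predictions plus the longest individual interval at level $\alpha/K$. Other efficiency guarantees compare a method with the best member of a given family of models or weights (Yang and Kuchibhotla 2024; Liang, Zhu, and Barber 2024; Luo and Zhou 2025). Ochoa Rivera et al. (2025) discuss conformalizing the combined prediction and argue for score aggregation instead, because it can adapt to input-dependent uncertainty. Our results quantify a cost on the other side of that comparison. We know of no earlier determination of the loss of the best possible score aggregator.

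Our proofs build on ideas from testing theory. The second moment method with random signs, and the exponent $1/4$ it gives for independent coordinates, are classical (Ingster and Suslina 2003). The same exponent appears in mixture estimation (Chen 1995). The independent case of Theorem 3.4 is essentially an application of this method. The proof of Theorem 3.7 uses Le Cam's limit experiments (van der Vaart 1998, Chapter 15) and a standard monotone likelihood ratio argument.

The scale $\sqrt K2^{-K}$ in random number partitioning is due to Karmarkar et al. (1986) and was sharpened by Borgs, Chayes, and Pittel (2001). Kızıldağ (2023) studies a planted version. The overlap formula in Lemma A.3 is the one-sample case of the spiked Wishart second moment (Perry et al. 2018). What we add is the link to prediction sets, a matching upper bound for every covariance, the uniform optimality of SACP, and the reduction from additive methods to score rules.

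## 5 Examples and Discussion

The following examples are analytical.

**Independent errors.** Let $\Sigma=I$. The interval around the average has length $2z_{1-\alpha/2}K^{-1/2}$, while every valid score rule or additive method has expected length at least of order $K^{-1/4}$. These methods need on the order of $K^2$ models to match the average of $K$.

**Shared noise.** Let $\Sigma=I+\sigma^2\mathbf 1\mathbf 1^\top$, so that $\eta^2=\sigma^2+1/K$. If $\sigma K^{1/4}\to\infty$, Theorem 3.7 shows that SACP asymptotically loses nothing. In this model, a large loss requires the models to disagree far more than their average errs.

**Non-Gaussian errors.** The upper bound of Theorem 3.3 fails for a mixture of two Gaussians, already with $K=2$. Let $\alpha<1/2$, $Z\sim\mathcal N(0,1)$ and $R=(\eta Z+\zeta,\ \eta Z-\zeta)$. Here $\zeta$ is independent of $Z$ and is drawn from $\mathcal N(0,1)$ or $\mathcal N(0,\eta^2)$ with equal probability. The average has error $\eta Z$.

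For a valid score rule $a$, put $H(v)=\mathbb E\,a(v+\eta Z,v-\eta Z)$. Its coverage on the first component is $\mathbb E H(Z)$ and must be at least $1-2\alpha$. Hence $\int H\ge\sqrt{2\pi}(1-2\alpha)$. Its expected length on the second component is $\int H$. Therefore $\operatorname{len}(a)\ge\sqrt{\pi/2}\,(1-2\alpha)$, however small $\eta$ is.

## 6 Conclusion

For centered Gaussian residuals, the best aggregator of absolute residuals can produce sets longer than the interval around the averaged prediction by a factor of order $2^KK^{1/4}$, and by no more. In large exchangeable Gaussian ensembles with ample calibration data, tuning a monotone aggregator improves the default SACP by at most about $3.4\%$. Where the gap to averaging is large, it can be closed by keeping the signs of the residuals and using a two-sided condition. The sharp constant in Theorem 3.3 and the corresponding limits for classification remain open.

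## A Proofs of results

**Notation.** Throughout, $\xi\sim\mathcal N(0,I_K)$ and $Z,Z'\sim\mathcal N(0,1)$ are independent. We write $\bar\xi$ for the mean of the coordinates of $\xi$, $\|\cdot\|$ for the Euclidean norm, and $z=z_{1-\alpha/2}$.

### Proof of Proposition 3.2

Let $f$ be the density of $R$. Then $\operatorname{cov}(a)=\int af$ and $\operatorname{len}(a)=\int a\nu$, where
$$\nu(r)=\int f(r-t\mathbf 1)\,dt=\sqrt{2\pi}\,\eta\,e^{(w^\top r)^2/(2\eta^2)}f(r).$$
By the Neyman–Pearson lemma, it is optimal to accept when $|w^\top r|\le z\eta$. This rule has length $2z\eta$ because $w^\top\mathbf 1=1$. ∎

### Proof of Theorem 3.3

The lower bound is the case $\eta=2^{-K}K^{-1/2}$ of the first lower bound in Theorem 3.4, whose proof does not use the present theorem.

For the upper bound we whiten the residuals. A sign change may then distort distances arbitrarily, but it remains an involution. The next lemma shows that this is enough.

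**Lemma A.1 (Determinant bound).** *Let $T$ be a real $K\times K$ matrix with $T^2=I$. Let $e$ be a unit vector, $P=I-ee^\top$ and $\theta>0$. Then*
$$\det\big(\theta I+ee^\top+T^\top PT\big)\ge\theta(1+\theta)^{K-1}.$$

*Proof.* Put $M=T^\top T$, $H=\theta I+M$ and $v=T^\top e$. The matrix in question is $N=H+ee^\top-vv^\top$. The matrix determinant lemma gives
$$\frac{\det N}{\det H}=(1+e^\top H^{-1}e)(1-v^\top H^{-1}v)+(e^\top H^{-1}v)^2 .$$
Since $T^{-1}=T$, we have $TH^{-1}T^\top=(I+\theta M)^{-1}$.

Let $m_j>0$ be the eigenvalues of $M$, and let $\omega_j$ be the squared coordinates of $e$ in an orthonormal eigenbasis, so that $\sum_j\omega_j=1$. Dropping the square and applying Cauchy–Schwarz,
$$\frac{\det N}{\det H}\ge\Big(\sum_j\omega_j\frac{1+\theta+m_j}{\theta+m_j}\Big)\Big(\sum_j\omega_j\frac{\theta m_j}{1+\theta m_j}\Big)\ge\min_j\frac{\theta(1+\theta+m_j)}{d(m_j)}, \tag{4}$$
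where $d(m)=(\theta+m)(\theta+1/m)\ge(1+\theta)^2$.

The matrix $M^{-1}=TT^\top$ has the same eigenvalues as $M$. Hence the eigenvalues different from $1$ occur in reciprocal pairs. Each pair contributes $d(m)$ to $\det H$, and each eigenvalue $1$ contributes $1+\theta$. It follows that $\det H\ge d(m_j)(1+\theta)^{K-2}$ for every $j$. Substituting in (4) proves the lemma. ∎

Take $\theta=K^{-1/2}$ and the unit vector $e=\eta\,\Sigma^{-1/2}\mathbf 1$. Define
$$B=\{x:\theta\|x\|^2+(e^\top x)^2\le b\},\qquad b=\sqrt K+1+\sqrt{8/\alpha}.$$
At $x=\xi$ the quadratic form has mean $\sqrt K+1$ and variance $4+4\theta\le8$. By Chebyshev's inequality, $\mathbb P(\xi\in B)\ge1-\alpha$.

Accept $r$ if it belongs to $\bigcup_DD\,\Sigma^{1/2}B$, where $D$ ranges over the $2^K$ diagonal sign matrices. This is a score rule with coverage at least $1-\alpha$.

For a measurable set $E$, integrating along $e$ in (1) gives
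$$\operatorname{len}\big(1_{\Sigma^{1/2}E}\big)=\eta\,(2\pi)^{-(K-1)/2}\int_E\exp(-\|Px\|^2/2)\,dx .$$
We have $D\Sigma^{1/2}B=\Sigma^{1/2}TB$ with $T=\Sigma^{-1/2}D\Sigma^{1/2}$. This matrix satisfies $T^2=I$ and $|\det T|=1$. Changing variables and using the inequality that defines $B$,
$$\int_{TB}\exp(-\|Px\|^2/2)\,dx\le\exp(b/2)\int_{\mathbb R^K}\exp\Big(-\tfrac12x^\top\big(\theta I+ee^\top+T^\top PT\big)x\Big)dx .$$
Lemma A.1 and a sum over $D$ now yield
$$L_\alpha(\Sigma)\le2^K\sqrt{2\pi}\,\eta\,\exp(b/2)\,\theta^{-1/2}(1+\theta)^{-(K-1)/2}.$$
Finally, $(K-1)\log(1+\theta)\ge K\theta-K\theta^2/2-\theta\ge\sqrt K-3/2$. Therefore
$$L_\alpha(\Sigma)\le\sqrt{2\pi}\,\exp\big(5/4+\sqrt{2/\alpha}\big)\;2^KK^{1/4}\eta. \tag{5}$$
This concludes the proof. ∎

### Lemmas for exchangeable residuals

In model (2), put $\kappa=\eta\sqrt K$ and represent the residuals as $R=\xi+(\eta Z-\bar\xi)\mathbf 1$. For a rule $a$, let $g_a(t)=\mathbb E\,a(\xi+t\mathbf 1)$. Translating $t$ in (1) gives
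$$\operatorname{len}(a)=\int g_a(t)\,dt. \tag{6}$$
Thus the length of a fixed rule does not depend on $\eta$. Only its coverage does, and $g_a(0)$ is its coverage under independence.

If $\kappa\ge1$, then $R$ has the law of $\xi+\tau Z'\mathbf 1$ with $\tau=(\eta^2-1/K)^{1/2}$, so
$$\operatorname{cov}(a)=\mathbb E\,g_a(\tau Z'). \tag{7}$$
We will also use $V=\|\xi-\bar\xi\mathbf 1\|^2\sim\chi^2_{K-1}$, which satisfies
$$\|R\|^2=V+K\eta^2Z^2,\qquad\mathbb E|V-K|\le\sqrt{2K}. \tag{8}$$

**Lemma A.2 (Small shifts).** *Let $M_t(r)=e^{-Kt^2/2}\prod_k\cosh(tr_k)$. Then $\mathbb E M_t(\xi)^2\le e^{Kt^4/2}$, and every score rule satisfies $g_a(t)=\mathbb E[a(\xi)M_t(\xi)]$. If $\kappa\ge1$, it also satisfies*
$$|\operatorname{cov}(a)-g_a(0)|\le\sqrt K\,\eta^2 .$$

*Proof.* Averaging the likelihood ratio of $\xi+t\mathbf 1$ to $\xi$ over sign changes gives $M_t$, which proves the identity. Direct integration gives $\mathbb EM_t(\xi)^2=\cosh(t^2)^K\le e^{Kt^4/2}$. By Cauchy–Schwarz,
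$$|g_a(t)-g_a(0)|\le\min\big\{1,(e^{Kt^4/2}-1)^{1/2}\big\}\le\sqrt K\,t^2 .$$
Now apply (7). ∎

**Lemma A.3 (Hidden cancellation).** *Let $\kappa\le1$. There is a positive sign-invariant function $\Lambda$ such that $\mathbb EF(R)=\mathbb E[F(\xi)\Lambda(\xi)]$ for every sign-invariant $F\ge0$, and*
$$\mathbb E\Lambda(\xi)^2\le1+\frac7K+\frac{2^{1-K}}\kappa .$$

*Proof.* Put $\gamma=\kappa^{-2}-1$. Averaging the likelihood ratio of $R$ to $\xi$ over sign changes gives
$$\Lambda(r)=2^{-K}\sum_{\sigma\in\{\pm1\}^K}\kappa^{-1}\exp\Big(-\frac{\gamma(\sigma^\top r)^2}{2K}\Big).$$
Let $\varrho=\sigma^\top\sigma'/K$ for independent uniform sign vectors $\sigma,\sigma'$. Gaussian integration gives
$$\mathbb E\Lambda(\xi)^2=\kappa^{-2}\,\mathbb E\big[((1+\gamma)^2-\gamma^2\varrho^2)^{-1/2}\big]=\mathbb E\big[(1-(1-\kappa^2)^2\varrho^2)^{-1/2}\big].$$
We split the last expectation into three parts.

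- On $\varrho^2\le1/2$ the integrand is at most $1+\varrho^2$. This part contributes at most $1+1/K$.
- On $1/2<\varrho^2<1$ we have $|\varrho|\le1-2/K$, so the integrand is at most $\sqrt{K/2}$. The event has probability at most $4\mathbb E\varrho^4\le12/K^2$. This part contributes at most $6/K$.
- The event $\varrho^2=1$ has probability $2^{1-K}$, and there the integrand is at most $1/\kappa$. ∎

**Lemma A.4 (From coverage to length).** *Let $\kappa\le1$. A score rule with coverage $c>0$ satisfies*
$$\operatorname{len}(a)\ge\tfrac27\,c^2e^{-1/c}\,K^{-1/4}\min\{1,2^K\kappa\}.$$

*Proof.* Let $W=\int M_t\,dt$. By (6) and the two previous lemmas,
$$\operatorname{len}(a)=\mathbb E[a(\xi)W(\xi)]=\mathbb E\big[a(R)W(R)/\Lambda(R)\big].$$
Apply $\log\cosh x\ge x^2/2-x^4/12$ and integrate over $|t|\le K^{-1/4}$. This gives $W\ge2K^{-1/4}e^{-J}$, where
$$J(r)=\frac{(K-\|r\|^2)_+}{2\sqrt K}+\frac1{12K}\sum_kr_k^4 .$$
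Each $R_k$ has variance at most one, so (8) gives $\mathbb EJ(R)\le1/\sqrt2+1/4<1$.

Let $\widetilde{\mathbb E}$ denote expectation under the law of $R$ reweighted by $a/c$. Then $\widetilde{\mathbb E}J\le1/c$ and $\widetilde{\mathbb E}\Lambda\le\mathbb E\Lambda(R)/c=\mathbb E\Lambda(\xi)^2/c$. Two applications of Jensen's inequality give
$$\operatorname{len}(a)\ge2K^{-1/4}c\,\exp\big(-\widetilde{\mathbb E}J-\log\widetilde{\mathbb E}\Lambda\big)\ge\frac{2c^2e^{-1/c}K^{-1/4}}{\mathbb E\Lambda(\xi)^2}.$$
By Lemma A.3, the denominator is at most $7\max\{1,2^{-K}/\kappa\}$. ∎

**Lemma A.5 (Reduction to independence).** *Consider any sequence with $K\to\infty$ and $\eta K^{1/4}\to0$, and score rules $a=a_K$. If $2^K\kappa\to\infty$, or if the rules are monotone, then $\operatorname{cov}(a)-g_a(0)\to0$.*

*Proof.* Suppose that $2^K\kappa\to\infty$. When $\kappa\ge1$, use Lemma A.2. When $\kappa\le1$, the difference is at most $(\mathbb E\Lambda(\xi)^2-1)^{1/2}$ in absolute value, and Lemma A.3 applies.

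For monotone rules it remains to treat $\eta<K^{-3}$. Let $R'=\xi+(K^{-3}Z-\bar\xi)\mathbf 1$. Each $R_k$ has variance at least $1/2$. Hence, with probability tending to one, $|Z|\le\sqrt K$ and $\min_k|R_k|\ge K^{-3/2}$. On this event $|R'_k-R_k|\le|R_k|/K$ for all $k$, so monotonicity gives
$$a\Big(\frac{R'}{1-1/K}\Big)\le a(R)\le a\Big(\frac{R'}{1+1/K}\Big).$$
By the first case, replacing $R'$ with $\xi$ changes the expectations of the outer terms by $o(1)$. The Kullback–Leibler divergence between the laws of $\xi/(1\pm1/K)$ and $\xi$ is $O(1/K)$. By Pinsker's inequality, both expectations equal $g_a(0)+o(1)$. ∎

### Proof of Theorem 3.4

**Upper bounds.** Let $q$ be the $(1-\alpha)$-quantile of $\|R\|^2$. By (8) and Markov's inequality, $q\le K+(\sqrt{2K}+K\eta^2)/\alpha$. The monotone rule $1\{\|r\|^2\le q\}$ has length
$$2\,\mathbb E\sqrt{(q-V)_+/K}\le2\sqrt{\big((q-K)_++\sqrt{2K}\big)/K}=O(\eta+K^{-1/4}).$$
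Together with (5), this proves both upper bounds.

**Lower bound for score rules.** Let $\operatorname{cov}(a)\ge1-\alpha$. Proposition 3.2 gives $\operatorname{len}(a)\ge2z\eta$, so only the term with the minimum remains.

- If $\kappa\le1$, Lemma A.4 gives this term, because $K^{-1/4}2^K\kappa=2^KK^{1/4}\eta$.
- If $\kappa>1$ and $\sqrt K\eta^2\le(1-\alpha)/2$, Lemma A.2 gives $g_a(0)\ge(1-\alpha)/2$. By (6) and Lemma A.4 at $\kappa=1$, the length is at least a constant times $K^{-1/4}$.
- If $\sqrt K\eta^2>(1-\alpha)/2$, then $2z\eta$ is already at least a constant times $K^{-1/4}$.

**Lower bound for monotone rules.** For $\eta\ge K^{-3}$ the preceding bound suffices, since $2^KK^{-5/2}$ is bounded away from zero.

Let $\eta<K^{-3}$. By Lemma A.5, there is $K_0=K_0(\alpha)$ such that every valid monotone rule has $g_a(0)\ge(1-\alpha)/2$ when $K\ge K_0$. We conclude again by (6) and Lemma A.4 at $\kappa=1$.

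For $K<K_0$, choose $\delta=\delta(\alpha)>0$ with $\mathbb P(\min_k|R_k|<\delta)\le(1-\alpha)/2$. This is possible because the variances are at least $1/2$. Coverage and monotonicity force $a(\delta\mathbf 1)\ge(1-\alpha)/2$, and the same bound then holds on $[-\delta,\delta]^K$. By (6), the length is at least a positive constant depending only on $\alpha$. ∎

### Proof of Theorem 3.5

Write $S(r)=\sum_k\psi_k(r_k)$, and let $\ell$ be the expected length of the additive method. Draw $U\sim\mathcal N(0,\Sigma)$ independently of everything else. Define a new procedure that accepts $r$ when
$$S\Big(\frac{U+r}{\sqrt2}\Big)+S\Big(\frac{U-r}{\sqrt2}\Big)\le2q .$$
Changing the sign of $r_k$ swaps two summands, so this procedure defines a score rule.

The vectors $R^\pm=(U\pm R)/\sqrt2$ are independent with law $\mathcal N(0,\Sigma)$. The true label is accepted whenever $S(R^+)\le q$ and $S(R^-)\le q$. Conditioning on $(S,q)$ and applying Jensen's inequality, the coverage is at least $(1-\alpha)^2$.

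If $R+t\mathbf 1$ is accepted, then $S(R^++t\mathbf 1/\sqrt2)\le q$ or $S(R^--t\mathbf 1/\sqrt2)\le q$. The probability of each event integrates over $t$ to $\sqrt2\,\ell$. Hence $L_{2\alpha-\alpha^2}(\Sigma)\le2\sqrt2\,\ell$. ∎

### Proof of Proposition 3.6

Fix the test pair and a candidate. Almost surely, all $K$ normalizing means converge to $\mathbb E|R_1|$. Each aggregated score therefore equals its unnormalized value times $(\mathbb E|R_1|)^{-p}(1+o(1))$, uniformly over the $n+1$ points. The empirical quantile of the unnormalized values converges to the population quantile. Thus the acceptance indicator converges to that of the rule defining $\ell_p$, almost surely for almost every candidate.

Let $Q_n$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the numbers $\max_ks^{(k)}(X_i,Y_i)$. A candidate whose scores all exceed $Q_n$ has a larger aggregated score than that many calibration points, so it is rejected. The set is therefore contained in
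$$\big[\min_k\hat\mu^{(k)}(X)-Q_n,\ \max_k\hat\mu^{(k)}(X)+Q_n\big].$$
For $n\ge1/\alpha$ we have
$$Q_n\le\frac1{\lfloor\alpha(n+1)\rfloor}\sum_{i=1}^n\max_ks^{(k)}(X_i,Y_i).$$
This sequence is bounded almost surely and in $L^2$. The lengths thus converge almost surely and are uniformly integrable. ∎

### Proof of Theorem 3.7

Let $L'$ denote either $L^{\rm mon}_\alpha(\Sigma_{K,\eta})$, or $L_\alpha(\Sigma_{K,\eta})$ under the restriction $\eta\ge2^{-K}$. In both cases $2z\eta\le L'\le\ell_p$. By passing to subsequences, it suffices to study arbitrary sequences with $K\to\infty$ and $\eta K^{1/4}\to\lambda\in[0,\infty]$.

We first establish a tail bound, then compute the limits of $\ell_p$, and finally bound $L'$ from below.

**A tail bound.** For $p\in\{1,2\}$, put
$$S(t)=\Big(\frac1K\sum_k|\xi_k+t|^p\Big)^{1/p},\qquad m(t)=\big(\mathbb E|Z+t|^p\big)^{1/p}.$$
We have $\mathbb E(S(t)-m(t))^2\le4/K$. For $p=1$ this follows from $\operatorname{Var}|Z+t|\le1$. For $p=2$, use $|S-m|\le|S^2-m^2|/m$ and $\operatorname{Var}((Z+t)^2)=2+4t^2$.

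The function $m$ is even, smooth and convex, with $m''(0)>0$. Hence $m(t)-m(0)\ge c\min\{t^2,|t|\}$ for an absolute constant $c>0$. Convexity also gives $m(t)-m(s)\ge(1-s/t)(m(t)-m(0))$ for $0\le s<t$. By Chebyshev's inequality, for $\varepsilon,t>0$ and $0\le s\le t/(1+\varepsilon)$,
$$\mathbb P\big(S(t)\le m(s)\big)+\mathbb P\big(S(s)\ge m(t)\big)\le\frac{C_\varepsilon}K\,(t^{-4}+t^{-2}). \tag{9}$$
Let $\rho$ be the $(1-\alpha)$-quantile of $(K^{-1}\sum_k|R_k|^p)^{1/p}$. By (6), $\ell_p=\int\mathbb P(S(t)\le\rho)\,dt$, and the integrand is even.

**The case $\lambda=\infty$.** Here $\tau\sim\eta$, and both $K\tau^4$ and $K\tau^2$ diverge. Put $s_j=(1+\varepsilon)^jz\tau$. By (9), $\mathbb P(S(t)\ge m(s_2))\to0$ uniformly over $|t|\le s_1$. By (7), the threshold $m(s_2)$ therefore has coverage at least $\mathbb P(|Z'|\le(1+\varepsilon)z)-o(1)$. This eventually exceeds $1-\alpha$, and then $\rho\le m(s_2)$.

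Applying (9) for $|t|\ge s_3$ gives
$$\ell_p\le2s_3+\frac{2C_\varepsilon}K\,(s_3^{-3}+s_3^{-1})=2s_3(1+o(1)).$$
Since $\varepsilon$ is arbitrary, $\ell_1\sim\ell_2\sim L'\sim2z\eta$.

**The SACP lengths for $\lambda<\infty$.** Define
$$G_p(r)=\frac{\sum_k\big(|r_k|^p-\mathbb E|Z|^p\big)}{\sqrt{K\operatorname{Var}(|Z|^p)}} .$$
We have $\mathbb E(Z+t)^2=1+t^2$ and $\mathbb E|Z+t|=\mathbb E|Z|+t^2/\sqrt{2\pi}+O(t^4)$. Whenever $u_K\to u$, Lyapunov's central limit theorem gives
$$G_p(\xi+u_KK^{-1/4}\mathbf 1)\Rightarrow Z+b_pu^2,\qquad b_2=\frac1{\sqrt2},\quad b_1=\frac1{\sqrt{2(\pi-2)}}.$$
It follows that $G_p(R)\Rightarrow Z+b_p\lambda^2Z'^2$. For $\lambda>0$ this uses (7). For $\lambda=0$ it uses Lemma A.5, applied to the monotone rules $1\{G_p\le x\}$.

The limit law has a continuous, strictly increasing distribution function. Let $q_p$ be its $(1-\alpha)$-quantile. The corresponding quantile of $G_p(R)$ converges to $q_p$.

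In particular $\rho=m(0)+O(K^{-1/2})$, so $\rho\le m(AK^{-1/4})$ eventually, for some constant $A>0$. For $U\ge2A$, (9) shows that the range $|t|\ge UK^{-1/4}$ contributes $O(U^{-3}+K^{-1/2}U^{-1})$ to $K^{1/4}\ell_p$. Using bounded convergence on the remaining range and letting $U\to\infty$,
$$K^{1/4}\ell_p\to\Gamma_p:=\int\mathbb P(Z+b_pu^2\le q_p)\,du=2b_p^{-1/2}\,\mathbb E\big[(q_p-Z)_+^{1/2}\big]. \tag{10}$$
Since $b_1<b_2$, we have $q_1\le q_2$. Therefore
$$\Gamma_1/\Gamma_2\le(b_2/b_1)^{1/2}=(\pi-2)^{1/4}. \tag{11}$$
When $\lambda=0$, both quantiles equal $z_{1-\alpha}$ and (11) is an equality.

**The lower bound for $\lambda<\infty$.** Let $a_K$ be valid rules in the class defining $L'$. Pass to a subsequence that attains $\liminf K^{1/4}\operatorname{len}(a_K)$ and along which $(G_2(\xi),a_K(\xi))$ converges in law to some pair $(Z,A_\infty)$. Put $\psi(x)=\mathbb E[A_\infty\mid Z=x]\in[0,1]$.

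Let $t=u_KK^{-1/4}$ with $u_K\to u$, and write $h=u^2/\sqrt2$. Expanding $\log\cosh$ gives
$$\log M_t(\xi)=\frac{t^2}2\sum_k(\xi_k^2-1)-\frac{t^4}{12}\sum_k\xi_k^4+o_{\mathbb P}(1)=hG_2(\xi)-\frac{h^2}2+o_{\mathbb P}(1).$$
By Lemma A.2, $M_t(\xi)$ is bounded in $L^2$. Hence
$$g_{a_K}(u_KK^{-1/4})\to g(u):=\mathbb E\big[\psi(Z)e^{hZ-h^2/2}\big].$$
Fatou's lemma and (6) give $\liminf K^{1/4}\operatorname{len}(a_K)\ge\int g$. Validity gives $\mathbb E\,g(\lambda Z')\ge1-\alpha$, by (7) if $\lambda>0$ and by Lemma A.5 if $\lambda=0$. That lemma applies to both versions of $L'$, because $\eta\ge2^{-K}$ implies $2^K\kappa\ge\sqrt K$.

Now let $g^*(u)=\mathbb P(Z+h\le q_2)$, so that $\int g^*=\Gamma_2$ and $\mathbb E\,g^*(\lambda Z')=1-\alpha$. The difference $\Delta=g-g^*$ satisfies
$$e^{h^2/2-hq_2}\,\Delta(u)=\mathbb E\big[(\psi(Z)-1\{Z\le q_2\})\,e^{h(Z-q_2)}\big].$$
The first factor inside the expectation is non-positive for $Z\le q_2$ and non-negative otherwise. The right side is therefore non-decreasing in $h$.

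If $\lambda=0$, then $\Delta(0)\ge0$, and so $\Delta\ge0$ everywhere.

If $\lambda>0$, then $\int\Delta\,\omega\ge0$ for $\omega(u)=e^{-u^2/(2\lambda^2)}$. Thus $\Delta$ is not everywhere negative, and there is a finite $u_0\ge0$ with $\Delta\le0$ on $|u|<u_0$ and $\Delta\ge0$ on $|u|>u_0$. It follows that $\Delta(u)(\omega(u_0)-\omega(u))\ge0$ for all $u$, so
$$\omega(u_0)\int\Delta\ge\int\Delta\,\omega\ge0 .$$

In both cases $\int g\ge\Gamma_2$. Since $L'\le\ell_2$, we obtain $K^{1/4}L'\to\Gamma_2$.

**Conclusion.** Along every sequence considered, $\ell_2/L'\to1$ and $\limsup\ell_1/L'\le(\pi-2)^{1/4}$. By (11), the latter value is attained for $\eta=K^{-1/2}$, which lies in both ranges of $\eta$. This proves the limits of the suprema. The two asymptotic formulas are (10) with $\lambda=0$ and the case $\lambda=\infty$. ∎
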